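# Degree-Free Thresholds for Fast Convergence of Ratio-Sensitive Semantics on Dense Argumentation Frameworks with Random Polarities

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantics `drl` and `mqe` of Alfano et al. for Quantitative Bipolar Argumentation Frameworks (QBAFs) discount the margin between supporters and attackers according to how contested it is. On general cyclic QBAFs, they are known to converge only when the weight $\gamma$ of the aggregation shrinks inversely with the in-degree. We ask what they do in a large cyclic debate where every argument is evenly contested. We take an arbitrary graph with linear minimum in-degree, let a fair coin decide whether each edge attacks or supports, and draw the initial strengths independently from a common distribution with positive mean.

In this model, for every such distribution, `drl` converges with high probability at a geometric rate independent of the size of the framework if $\gamma\le 1/2$ (sum variant) or $\gamma\le 1/4$ (max variant). Both constants are optimal for convergence of this kind. For uniform initial strengths, both variants of `mqe`, and of `drl` with $\gamma=1$, converge in this way. Quadratic Energy, in contrast, does not approach a fixed point in any bounded number of iterations, even with damping. Among all powers of the discount factor, only the one used by `drl` and `mqe` permits fast convergence to a non-trivial limit.

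## 1 Introduction

Abstract argumentation represents a dispute as a graph of arguments and attacks [Dung 1995]. A *Quantitative Bipolar Argumentation Framework* (QBAF) also has supports, and gives each argument an initial strength [Baroni et al. 2019]. A *modular semantics* revises these strengths repeatedly, by aggregating the strengths of each argument's attackers and supporters [Mossakowski and Neuhaus 2018]. On cyclic frameworks the process need not converge.

Many semantics aggregate by the margin $\alpha=\alpha^+-\alpha^-$ between total support and total attack. Alfano et al. [2026a] observed that this ignores how evenly a debate is split. They replaced $\alpha$ with
$$\delta_q=\frac{\alpha\,|\alpha|}{q(\alpha^+,\alpha^-)},\qquad q\in\{\mathrm{sum},\max\},$$
and obtained the semantics `mqe` and `drl`. In their motivating example, the margin stays fixed while both sides grow. A debate that is evenly split *by chance* behaves differently.

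**Example 1.** A claim receives $d$ opinions of strength 1, each taking a side by a fair coin. For $d=100$, a typical outcome is 55 against 45, so $\alpha=10$. For $d=10000$, an equally typical outcome is 5050 against 4950, so $\alpha=100$. In both cases $\delta_{\rm sum}=1$. Indeed, for unit strengths $|\delta_{\rm sum}|$ is the chi-square statistic of McNemar [1947]. ∎

Thus $\delta_q$ neither vanishes nor explodes on chance majorities. This suggests a question: *if every argument of a large cyclic debate is contested in this way, do the strengths converge, and does the in-degree matter?*

Existing results do not answer it. The contraction criterion of Potyka [2019] and the bounds $\gamma<2/(3d)$ and $\gamma<1/d$ of Alfano et al. [2026a], stated for a smoothed `drl`, deteriorate with the maximum in-degree $d$. The revised version [Alfano et al. 2026b] refines the criterion to strongly connected components, and treats sign patterns that are balanced or anti-balanced along all cycles. On our frameworks with $n$ arguments, the contraction criteria require $\gamma=O(1/n)$, and those sign patterns have vanishing probability. Yet the experiments of Alfano et al. show frequent convergence well outside the contraction criteria.

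**Contributions.** Our results concern arbitrary graphs of linear minimum in-degree, with independent fair polarities and i.i.d. initial strengths of positive mean. They hold with probability tending to 1. *Fast* convergence means geometric convergence with constants independent of $n$.

- We give a one-dimensional criterion for fast convergence, and a complementary criterion for its failure. Neither depends on the graph (Theorem 1).
- We prove that `drl` converges fast for every distribution of initial strengths exactly when $\gamma\le1/2$ for $q=\rm sum$, and $\gamma\le1/4$ for $q=\max$ (Theorem 2).
- For uniform initial strengths, we determine the threshold of `drl` and prove that all four default semantics converge fast (Theorem 3).
- We show that, among the aggregations $\alpha\,(|\alpha|/q)^\beta$, only $\beta=1$ can give fast convergence to a non-trivial limit (Theorem 4).

Our negative results concern any bounded number of iterations. They do not assert divergence for all time.

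## 2 Preliminaries

A QBAF is a tuple $\langle A,R,S,\tau\rangle$ with arguments $A=\{1,\dots,n\}$, disjoint attack and support relations $R,S\subseteq A\times A$, and initial strengths $\tau\in[0,1]^n$. Let $N(a)$ be the set of attackers and supporters of $a$, and let $d_a=|N(a)|$.

Given an assignment $x\in[0,1]^n$, let $\alpha^+(a)$ and $\alpha^-(a)$ be the sums of $x$ over the supporters and the attackers of $a$. The *update* is
$$F(x)_a=\iota(\tau_a,\delta_q(a)),$$
where $\delta_q(a)=0$ if both sums vanish. The *computation* is $\rho^0=\tau$, $\rho^{t+1}=F(\rho^t)$. The influence function $\iota$ depends on the semantics.

**Double rectified linear unit (`drl`).** For a parameter $\gamma>0$, with default value 1,
$$\iota(\tau,v)=\min\{1,\max\{0,\tau+\gamma v/2\}\}.$$

**Modified Quadratic Energy (`mqe`).** With $h(v)=v^2/(1+v^2)$, we have $\iota(\tau,v)=\tau+(1-\tau)h(v)$ for $v\geq0$, and $\iota(\tau,v)=\tau-\tau h(v)$ for $v<0$. This semantics is called `rqe` in [Alfano et al. 2026b].

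**Sum-based semantics.** These use $\alpha$ in place of $\delta_q$. Quadratic Energy (`qen`) [Potyka 2018] has the same $\iota$ as `mqe`. The Euler-based semantics (`reb`) [Amgoud and Ben-Naim 2018] has $\iota=1-(1-\tau^2)/(1+\tau e^v)$. The MLP-based semantics (`mlp`) [Potyka 2021] has $\iota=\tau e^v/(1-\tau+\tau e^v)$.

We use the normalized norm $\|x\|^2=\frac1n\sum_a x_a^2$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

## 3 Evenly Split Debates

**Definition 1 (Model).** Fix $\kappa\in(0,1]$ and a distribution $\nu$ on $[0,1]$ with positive mean. For each $n$, take any directed graph on $A$ with $d_a\ge\kappa n$ for all $a$. Each edge is an attack or a support with probability $1/2$, and each $\tau_a$ has law $\nu$. All these choices are independent.

The fair coin is the interesting case. With a fixed bias, Hoeffding's inequality shows that w.h.p. `drl` either sends all strengths to 1 in one step, or alternates between $\tau$ and 0.

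Damping is a standard remedy for non-convergence, so our negative results allow for it. An *averaging scheme* starts from $x^0=\tau$ and takes $x^{t+1}$ to be a convex combination of $\tau,F(x^0),\dots,F(x^t)$, with prescribed coefficients independent of $n$. This includes the computation itself. It also includes Euler's method for the continuous semantics $\dot x=F(x)-x$ [Potyka 2018], with any prescribed step sizes in $(0,1]$.

**Definition 2.** A semantics *converges fast* if there are $C$ and $\lambda<1$, independent of $n$, such that w.h.p. $\rho=\lim_t\rho^t$ exists and
$$\|\rho^t-\rho\|\le C\lambda^t\quad\text{for all }t\ge0.$$
It *stalls* if there is $\varepsilon_0>0$ such that, for every averaging scheme and every fixed $t$, w.h.p. $\|F(x^t)-x^t\|\ge\varepsilon_0$.

Fast convergence is exact convergence of a finite framework. It gives every strength within $\varepsilon$ after $O(\log(n/\varepsilon))$ iterations. Stalling excludes fast convergence.

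Suppose that the parents of an argument have mean strength $m$ and mean squared strength $s$. If their strengths were independent of the polarities, the aggregation would be approximately $c_q(s/m)Z|Z|$, where $Z$ is standard normal, $c_{\rm sum}=1$ and $c_{\max}=2$. This motivates the following quantities, in which $\tau\sim\nu$ is independent of $Z$:
$$X_r=\iota(\tau,c_q\,r\,Z|Z|),\qquad m(r)=\mathbb EX_r,\qquad s(r)=\mathbb EX_r^2,$$
$$\Phi(r)=\frac{s(r)}{m(r)},\qquad \chi(r)=\frac{\mathbb E(\partial_ZX_r)^2}{s(r)}.$$

Since $X_r\ge\tau$ when $Z>0$, we have $m(r)\ge m_0:=\mathbb E\tau/2$. Also $m\le\Phi\le1$, so $\Phi$ maps $[0,1]$ continuously into $[m_0,1]$ and has a fixed point. For $r>0$ we may differentiate under the expectation, because the corners of $\iota$ are hit with probability zero.

**Theorem 1.** *Consider `drl` or `mqe` in the model of Definition 1. Let $r_0=\mathbb E\tau^2/\mathbb E\tau$ and $r_{t+1}=\Phi(r_t)$.*

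*(i) If $r_t\to r_*$, $|\Phi'(r_*)|<1$ and $\chi(r_*)<1$, then the semantics converges fast. Moreover, the empirical distribution of the pairs $(\tau_a,\rho_a)$ converges weakly, in probability, to the law of $(\tau,X_{r_*})$.*

*(ii) If $\chi>1$ at every fixed point of $\Phi$, then the semantics stalls.*

We prove Theorem 1 in Section 5, after deriving its consequences.

## 4 Theoretical Comparisons

For `drl`, put $g=c_q\gamma$, $w=gr/2$ and $u=wZ^2$. Given $\tau$ and $u$, the variable $X=X_r$ equals $\min(1,\tau+u)$ or $\max(0,\tau-u)$, each with probability $1/2$. With $O=\{0<X<1\}$,
$$r\,\partial_rX=(X-\tau)\mathbf 1_O,\qquad \chi=\frac{4w\,\mathbb E[u;O]}{s}.\tag{1}$$
At a fixed point we have $s=rm$, and hence $\chi=2g\,\mathbb E[u;O]/m$.

### 4.1 Arbitrary Distributions of Initial Strengths

**Theorem 2.** *In the model of Definition 1, let $\gamma_{\rm sum}=1/2$ and $\gamma_{\max}=1/4$. If $\gamma\le\gamma_q$, then `drl` converges fast for every $\nu$. If $\gamma>\gamma_q$, then `drl` stalls for $\nu=\mathrm{Bernoulli}(p)$, for all sufficiently small $p>0$.*

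*Proof.* Assume first that $g\le1/2$. Then $4w\le r\le1$.

*Step 1: $\chi<1$ at fixed points.* We have
$$u\mathbf 1_{u<1-\tau}+u\mathbf 1_{u<\tau}\le\min(1,\tau+u)+\max(0,\tau-u).$$
If both indicators are 1, this reads $2u\le2\tau$. Otherwise the first term on the right suffices. The inequality is strict for $u\ge1$. Hence $\mathbb E[u;O]<m$ and $\chi<2g\le1$.

*Step 2: $\Phi'<1$ at fixed points.* At a fixed point, (1) gives
$$s(\Phi'-1)=\mathbb E\big[(X-\tau)(2X-r)\mathbf 1_O-X^2\big].$$
The integrand equals $(X-\tau)^2-\tau^2-r(X-\tau)$ on $O$. It equals $-1$ if $X=1$, and $0$ if $X=0$. Its sum over the two signs of $Z$ is as follows.

| Case | Sum |
|---|---|
| $u<\min(\tau,1-\tau)$ | $2(u^2-\tau^2)$ |
| $1-\tau\le u<\tau$ | $u^2-\tau^2+ru-1$ |
| $\tau\le u<1-\tau$ | $u^2-\tau^2-ru$ |
| $u\ge\max(\tau,1-\tau)$ | $-1$ |

Each entry is at most $u^2-\tau^2-ru\mathbf 1_{u\ge\tau}$. For the last entry, treat $u\le1$ and $u>1$ separately.

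Now condition on $\tau$. Since $|Z|$ has a decreasing density, $\mathbb E[u;u<\tau]\le\tau/3$. Using $\mathbb Eu=w$, $\mathbb Eu^2=3w^2$ and $r\ge4w$, the mean of the bound is at most
$$3w^2-\tau^2-4w(w-\tau/3)=-w^2-\tau^2+\tfrac43w\tau<0.$$

*Step 3: $r\Phi'/\Phi>-1$ on $(0,1]$.* Define
$$\mathcal A=m-rm',\qquad \mathcal B=\mathbb E[u(\tau-u);\,1-\tau\le u<\tau].$$
By (1), $\mathcal A=\mathbb E[\tau\mathbf 1_O+\mathbf 1_{X=1}]\ge\mathbb E\tau/2$ and $m\le\mathcal A+w/2$. Also $\mathcal B\le w\,\mathbb E\tau\le2w\mathcal A$, and
$$rs'=\mathbb E\big[u(\tau+u)\mathbf 1_{u<1-\tau}-u(\tau-u)\mathbf 1_{u<\tau}\big]\ge-\mathcal B.\tag{2}$$

We claim that $s>\mathcal B+w^2$. Use $s\ge\frac12\mathbb E\min(1,\tau+u)^2$ and condition on $\tau$.

- If $\tau\le1/2$, the event in $\mathcal B$ is empty, and $\frac12\mathbb E\min(1,u)^2\ge\frac{w^2}2\mathbb E\min(4,Z^2)^2>w^2$. Here $\mathbb E\min(4,Z^2)^2=3+13\Pr(|Z|>2)-28\varphi(2)>2.07$, where $\varphi$ is the normal density.
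- If $\tau>1/2$, then pointwise $\frac12\min(1,\tau+u)^2-u(\tau-u)\mathbf 1_{1-\tau\le u<\tau}\ge\frac18>w^2$.

This proves the claim. It follows that $\mathcal Bm\le\mathcal A(\mathcal B+w^2)<\mathcal As$, and so
$$1+\frac{r\Phi'}{\Phi}=\frac{rs'}s+\frac{\mathcal A}m>0.$$

*Step 4: convergence of $r_t$.* By Step 2, $\Phi(r)-r$ crosses zero downwards at each of its zeros. Hence the fixed point $r_*$ is unique. By Step 3, $r\Phi(r)$ is strictly increasing. Thus $r<\Phi(r)<r_*^2/r$ for $r<r_*$, and the reverse inequalities hold for $r>r_*$.

So $\Phi$ strictly decreases $|\log(r/r_*)|$ away from $r_*$, and compactness gives $r_t\to r_*$. Steps 2 and 3 also give $|\Phi'(r_*)|<1$. Theorem 1(i) applies.

*Step 5: optimality.* Let $g>1/2$ and $\nu=\mathrm{Bernoulli}(p)$. Suppose that, along a sequence $p\to0$, there are fixed points $r_p$ with $\chi\le1$. We may assume that $r_p\to r$.

If $r=0$, then $p/2\le s=r_pm$ gives $p=o(m)$. Hence $m\sim w/2$, while $\mathbb E[u;O]\ge(1-o(1))w/2$. So $\liminf\chi\ge2g>1$.

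If $r>0$, put $z=(gr/2)^{-1/2}$. By (1),
$$\chi\longrightarrow\frac{4\,\mathbb E[Z^2;|Z|<z]}{\mathbb E\min(z,|Z|)^4}.$$
The numerator minus the denominator vanishes at $z=0$ and has derivative $8z^2(\varphi(z)-z\Pr(Z>z))>0$. So the limit exceeds 1.

Both cases are contradictory, and Theorem 1(ii) applies for small $p$. ∎

### 4.2 Uniform Initial Strengths

The obstruction in Theorem 2 comes from debates where almost all initial strengths are zero. Uniform initial strengths allow a much larger $\gamma$.

**Theorem 3.** *In the model of Definition 1, let $\nu$ be uniform on $[0,1]$.*

*(i) There is a constant $g_*\ge\sqrt{\pi e/2}>2$ such that `drl` converges fast if $c_q\gamma<g_*$ and stalls if $c_q\gamma>g_*$. In particular, both variants converge fast for $\gamma=1$.*

*(ii) Both variants of `mqe` converge fast.*

*Proof.* The symmetry $(\tau,Z)\mapsto(1-\tau,-Z)$ gives $m=1/2$, so $\Phi=2s$. The density of $\log Z^2$ is at most $\max_z z\varphi(z)=\varphi(1)$. Therefore, for $\psi\ge0$ and $w>0$,
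$$\mathbb E\psi(wZ^2)\le\varphi(1)\int_0^\infty\psi(v)\,\frac{dv}v.\tag{3}$$

(i) Integrating the identity in (2) over $\tau$ gives $rs'=\mathbb E[u^2(1-u)_+]\in[0,4/27]$. Hence $s\ge1/3$ and $0\le r\Phi'/\Phi\le4/9$. So $\Phi$ is a contraction in the coordinate $\log r$.

The value of $s$ depends only on $w$. Denote it by $\bar s(w)$. The fixed-point equation is $g=w/\bar s(w)$, which is an increasing bijection of $(0,\infty)$. Since $\Pr(O\mid u)=(1-u)_+$, (1) gives
$$\chi=\frac{4\sqrt w}{\sqrt{2\pi}\,\bar s(w)}\int_0^1\sqrt u\,(1-u)\,e^{-u/(2w)}\,du.\tag{4}$$
The integral increases with $w$. So does $\sqrt w/\bar s(w)$, because $4/9<1/2$. Thus $\chi$ increases strictly from 0 to $\infty$, and equals 1 at a single value $g=g_*$.

By (3), at the fixed point $\chi=4g\,\mathbb E[u(1-u)_+]\le2g\varphi(1)$. Hence $g_*\ge1/(2\varphi(1))=\sqrt{\pi e/2}$. Now apply Theorem 1.

(ii) Put $v=c_qrZ^2$ and $h=h(v)$. Integrating over $\tau$ gives $s=\mathbb E[2-h+2h^2]/6\ge5/16$. Since $r\partial_rh=2h(1-h)\in[0,1/2]$, we have $|rs'|\le1/4$. So $|r\Phi'/\Phi|\le4/5$, and $\Phi$ is again a contraction in $\log r$. At the fixed point, (3) gives
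$$\chi=\frac{32c_q}3\,\mathbb E\frac{v^3}{(1+v^2)^4}\le\frac{32c_q}3\,\varphi(1)\,\frac{\pi}{32}<0.51.$$
Theorem 1(i) applies. ∎

**Example 2.** Numerical evaluation of (4) gives $g_*\approx3.2$. The thresholds are thus $\gamma\approx3.2$ for $q=\rm sum$ and $\gamma\approx1.6$ for $q=\max$. For $\gamma=1$ and $q=\rm sum$ one finds $r_*\approx0.76$, and the limit law of the final strengths puts mass about $0.31$ on $\{0,1\}$. So chance majorities alone decide nearly a third of the arguments. These numerical values are not used in any proof. ∎

### 4.3 The Role of the Aggregation Function

For $\beta\ge0$, define
$$\delta^{(\beta)}_q=\alpha\cdot\Big(\frac{|\alpha|}{q(\alpha^+,\alpha^-)}\Big)^{\beta}.$$
The case $\beta=0$ is the sum-based aggregation, and $\beta=1$ is $\delta_q$.

**Theorem 4.** *In the model of Definition 1, combine $\delta_q^{(\beta)}$ with the influence function of `mqe`, or of `drl` with any fixed $\gamma>0$.*

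*(i) If $\beta<1$, the semantics stalls. In particular, `qen` stalls. So do `mlp` and `reb`, provided that $\nu(\{0,1\})=0$.*

*(ii) If $\beta>1$, the semantics converges fast, but $\|\rho-\tau\|\to0$ in probability.*

For $\beta=1$, the limit in Theorem 1(i) is non-trivial, since $X_{r_*}\ne\tau$ with positive probability. Theorem 4 is proved together with Theorem 1.

## 5 Convergence Analysis

We first describe any fixed number of iterations. We then show that the computation reaches a region where its increments contract forever. The difficulty is that the same polarities are reused in every iteration.

### 5.1 A Normal Form

For $i\in N(b)$, let $P_{bi}=1/d_b$ and $W_{bi}=\pm d_b^{-1/2}$, with the plus sign for supports. All other entries are zero. Put $N(0)=A$ and $d_0=n$, and define
$$\langle x,y\rangle_a=\frac1{d_a}\sum_{i\in N(a)}x_iy_i\qquad(0\le a\le n).$$
Then $\langle x,x\rangle_a\le\|x\|^2/\kappa$ and $\max_b|(Px)_b|\le\|x\|/\sqrt\kappa$.

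An $n\times n$ matrix with independent, centered, uniformly bounded entries has operator norm $O(\sqrt n)$ w.h.p. [Vershynin 2018, Theorem 4.4.5]. Hence $\|W\|_{\rm op}=O(1)$ w.h.p.

We treat all $\beta\ge0$ together. With $z=(Wx)_b$ and $\mu=(Px)_b>0$, the aggregation at $b$ is
$$\delta=d_b^{(1-\beta)/2}\,z\,(|z|/q_b)^\beta,$$
where $q_b=\mu$ for $q=\rm sum$, and $q_b=(\mu+|z|/\sqrt{d_b})/2$ for $q=\max$. We write $F(x)_b=f_b(\tau_b,z,\mu)$. As $n\to\infty$, the functions $f_b$ tend to
$$f(\tau,z,\mu)=\begin{cases}\iota(\tau,\operatorname{sign}(z)\cdot\infty)&\beta<1,\\ \iota(\tau,c_qz|z|/\mu)&\beta=1,\\ \tau&\beta>1.\end{cases}$$
We need three properties, all uniform in $b$.

**(P1)** On $\{z\ne0,\ \mu>0\}$, the function $f$ is continuous and $f_b\to f$ locally uniformly. For `mlp` and `reb`, we also restrict to $0<\tau<1$.

**(P2)** If $\beta\ge1$, there is a constant $L$ such that $f_b$ is $L$-Lipschitz in each of $z$ and $\mu$ on $\{\mu\ge m_0/2\}$.

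**(P3)** If $\beta\ge1$, then outside a closed *corner set* the derivatives $\partial_zf$ and $\partial_\mu f$ are continuous. There the derivatives of $f_b$, where defined, converge to them locally uniformly. For fixed $\tau$ and $\mu$, the corner set contains at most two values of $z$.

Properties (P1) and (P3) follow directly from the formula for $\delta$. For (P2), use $|\partial_v\iota|=O(1/(1+|v|))$ together with
$$|\partial_z\delta|\le(1+\beta)\frac{|\delta|}{|z|}\le(1+\beta)\max\{|\delta|,(2/\mu)^\beta\},\qquad|\partial_\mu\delta|\le\frac{\beta|\delta|}\mu.$$

For every $\beta$, set $X_r=f(\tau,\sqrt rZ,1)$ and define $m,s,\Phi$ as before. Then $f(\tau,\sqrt sZ,\mu)=X_{s/\mu}$.

For standard normals $Z,Z'$ with correlation $\theta\in[0,1]$, put
$$\Psi_r(\theta)=\mathbb E[X_r(\tau,Z)X_r(\tau,Z')]/s(r).$$
The Hermite expansion in $Z$ shows that $\Psi_r$ is a power series with nonnegative coefficients and $\Psi_r(1)=1$. For $\beta\ge1$ it also gives $\Psi_r'(1^-)=\chi(r)$. For $\beta<1$ we take this identity as the definition of $\chi(r)\in[0,\infty]$.

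### 5.2 Adaptive Queries

The first lemma is an instance of Maurey's sampling argument [Pisier 1981].

**Lemma 1.** *For $\varepsilon\in(0,1)$, the vectors $\big(\sum_{i\in N(b)}w_i\big)_{b\in A}$ with $\sum_i|w_i|\le1$ have an $\varepsilon$-net in the maximum norm of size $\exp(O(\varepsilon^{-2}\log^2n))$.*

*Proof.* Write $w$ as the mean of a random element of $\{0,\pm e_1,\dots,\pm e_n\}$. By Hoeffding's inequality, some average of $O(\varepsilon^{-2}\log n)$ such elements approximates all $n$ sums within $\varepsilon$. Count these averages. ∎

Taking $\varepsilon=1/\log n$ gives a deterministic set $\Pi\subset[-1/\kappa,1/\kappa]^n$ of size $e^{o(n)}$. For each $u$ with $\|u\|\le1$, fix a nearest point $\pi(u)\in\Pi$ to $Pu$ in the maximum norm. Then $\max_b|\pi(u)_b-(Pu)_b|=o(1)$.

A *procedure* makes queries $u^1,\dots,u^K\in\mathbb R^n$ with $\|u^j\|\le1$, and receives the answers
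$$y^j=Wu^j+\sigma\xi^j,$$
where the $\xi^j$ are independent standard Gaussian vectors. Each query is a Borel function of $\tau$ and the earlier answers. The noise is only a device of the proof.

Write $y_b=(y_b^1,\dots,y_b^K)$. For a *deterministic* tuple $\mathbf u$ of queries, let $p_b^{\mathbf u}$ be the density of $y_b$. The *fresh mean* of a function $\psi_b$ is
$$\bar\psi_b(\mathbf u)=\iint\psi_b(\tau,y)\,p_b^{\mathbf u}(y)\,dy\,d\nu(\tau).$$
For adaptive queries, this is the mean obtained by freezing the queries and resampling everything else.

**Lemma 2.** *There are $c_0>0$ and positive noise levels $\sigma=\sigma_n\to0$, depending only on $\kappa$, with the following property. Let $K\ge1$, $\eta\in(0,1)$ and $n\ge n_0(K,\eta,\kappa)$. For every $K$-query procedure, every $j\le K$, and all deterministic Borel functions with $|\psi_b(\tau,y)|\le1+y_j^2$,*
$$\Pr\Big(\Big|\frac1n\sum_b\big(\psi_b(\tau_b,y_b)-\bar\psi_b(\mathbf u)\big)\Big|>\eta\Big)\le e^{-c_0\eta^2n}.$$

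What matters later is that $c_0$ does not depend on $K$.

*Proof.* First fix $\sigma\in(0,1]$.

*Factorization.* Given $W$ and $\tau$, the answers have a density that is a product of Gaussian kernels in the variables $y_b^j-(Wu^j)_b$. At a fixed point $(\tau,y)$ the queries are fixed, so the factors with index $b$ involve only row $b$ of $W$. The rows are independent. Averaging over $W$, the density of $(\tau,y)$ with respect to $\nu^{\otimes n}\otimes dy$ is therefore
$$\prod_b p_b^{\mathbf u(\tau,y)}(y_b).\tag{5}$$

*Classes of queries.* For deterministic $u^j$, the variable $(Wu^j)_b$ is subgaussian with variance proxy $1/\kappa$. Splitting according to whether it exceeds $|y_j|/2$ in absolute value gives
$$p_b^{\mathbf u}(y)\le\Gamma(y):=C_{K,\sigma}\exp(-\kappa\max_jy_j^2/8).$$

The laws on $\mathbb R^K$ whose coordinates satisfy this subgaussian bound form a weakly compact set. On this set, joint cumulants are continuous and separate points, and the Gaussian-smoothed density depends continuously on the law in the supremum norm. So, for each $\varepsilon>0$, sufficiently close agreement of finitely many cumulants forces the smoothed densities to be within $\varepsilon$.

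The first cumulants of $((Wu^j)_b)_j$ vanish. A joint cumulant of order $l\ge2$ is a constant times $(n/d_b)^{l/2}\sum_{i\in N(b)}w_i$, where $w_i=n^{-l/2}u_i^{j_1}\cdots u_i^{j_l}$ satisfies $\sum_i|w_i|\le1$. By Lemma 1, the tuples $\mathbf u$ therefore split into $e^{O(\log^2n)}$ Borel classes such that, within a class,
$$|p_b^{\mathbf u}-p_b^{\mathbf v}|\le\min(\varepsilon,\Gamma)\quad\text{for all }b.$$

*Chernoff bound.* Let $\theta_0=\kappa/16$ and $\omega>0$. By dominated convergence, choose $\varepsilon$ so that
$$\int\min(\varepsilon,\Gamma)\,(1+y_j^2)\,e^{\theta_0(1+y_j^2)}\,dy\le\omega.$$
Fix a class with representative $\mathbf v$, and let $\tilde p_b=p_b^{\mathbf v}+\min(\varepsilon,\Gamma)$. When $\mathbf u$ lies in this class, (5) is at most $\prod_b\tilde p_b(y_b)$, and $|\bar\psi_b(\mathbf u)-\bar\psi_b(\mathbf v)|\le\omega$.

Under $p_b^{\mathbf v}$, the coordinate $y_j$ is subgaussian with proxy $2/\kappa$, and $|\bar\psi_b|\le3/\kappa$. Taylor's formula gives a constant $C\ge1/\theta_0$, depending only on $\kappa$, such that
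$$\iint e^{\theta(\psi_b-\bar\psi_b(\mathbf v))}\,\tilde p_b\,dy\,d\nu\le1+C\theta^2+2\omega\qquad(|\theta|\le\theta_0).$$
For $0<\theta\le\theta_0$, the class thus contributes at most $2\exp(-n[\theta(\eta-\omega)-C\theta^2-2\omega])$ to the probability. With $\theta=\eta/(2C)$ and $\omega\le\eta^2/(24C)$, this is at most $2e^{-\eta^2n/(8C)}$. Summing over the classes gives the bound with $c_0=1/(9C)$ for large $n$.

Finally, for each integer $l$, the argument with $\sigma=1/l$ covers all $K\le l$ and $\eta\ge1/l$ once $n\ge n_l$. Take $n_l$ increasing, and set $\sigma_n=1/l$ for $n_l\le n<n_{l+1}$. ∎

From now on we use these noise levels. For fixed $K$, w.h.p. $\|\xi^j\|\le2$ for all $j\le K$.

### 5.3 A Bounded Number of Iterations

Fix an averaging scheme. We define scalar random variables recursively, starting from $U_0=\tau$. Let $G_0,\dots,G_t$ be centered, jointly Gaussian and independent of $\tau$, with $\mathbb EG_iG_j=\mathbb EU_iU_j$. Put
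$$V_t=f(\tau,G_t,\mathbb EU_t),$$
and let $U_{t+1}$ be the scheme's combination of $\tau,V_0,\dots,V_t$. Inductively, $\mathbb EU_t\ge m_0$.

We define a procedure in the same way, starting from $\hat x^0=\tau$. It queries $\hat x^t$, receives $\hat y^t$, and sets $\hat v_b^t=f(\tau_b,\hat y_b^t,\mathbb EU_t)$. It then forms $\hat x^{t+1}$ from $\tau,\hat v^0,\dots,\hat v^t$.

**Lemma 3.** *Fix $t$, and let $\psi$ be bounded and almost surely continuous at $(\tau,G_0,\dots,G_t)$. Then, in probability,*
$$\max_{0\le a\le n}\Big|\frac1{d_a}\sum_{b\in N(a)}\psi(\tau_b,\hat y_b^0,\dots,\hat y_b^t)-\mathbb E\psi(\tau,G_0,\dots,G_t)\Big|\to0.$$
*Moreover, $\|x^t-\hat x^t\|\to0$ and $\|F(x^t)-\hat v^t\|\to0$ in probability.*

*Proof.* We use induction on $t$. The induction hypothesis, or Hoeffding's inequality if $t=0$, gives
$$\langle\hat x^i,\hat x^j\rangle_b\to\mathbb EU_iU_j\quad(i,j\le t),\qquad (P\hat x^t)_b\to\mathbb EU_t,$$
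uniformly in $b$. The queries have bounded entries. By Lindeberg's theorem, the fresh means of $\psi$ therefore tend to $\mathbb E\psi$ uniformly in $b$. Apply Lemma 2 to $\psi\mathbf 1_{b\in N(a)}$, rescaled, and take a union bound over $a$. This proves the first claim.

The induction hypothesis also gives $\|x^t-\hat x^t\|\to0$. Hence $\|Wx^t-\hat y^t\|\to0$ and $\max_b|(Px^t)_b-\mathbb EU_t|\to0$. By the first claim, all but an arbitrarily small fraction of the points $(\tau_b,\hat y_b^t,\mathbb EU_t)$ lie in a fixed compact subset of the domain in (P1). Since $f_b$ and $f$ are bounded, (P1) gives $\|F(x^t)-\hat v^t\|\to0$. ∎

*Proof of Theorem 1(ii), for every $\beta\ge0$.* By Lemma 3, $\|F(x^t)-x^t\|$ tends in probability to $\varepsilon:=\|V_t-U_t\|_{L^2}$. We must bound $\varepsilon$ away from zero over all schemes and all $t$.

Let $\bar s=\mathbb EU_t^2\ge m_0^2$ and $r=\bar s/\mathbb EU_t\in[m_0,1]$, so that $V_t=X_r(\tau,G_t/\sqrt{\bar s})$. Then $|\Phi(r)-r|=O(\varepsilon)$ and $\sqrt{s(r)}\le\sqrt{\bar s}+\varepsilon$.

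Let $\theta_j$ be the squared norm of the projection of $U_t/\sqrt{\bar s}$ onto the span of $U_0,\dots,U_{j-1}$. Then $\theta_0=0$ and $\theta_{t+1}=1$. The families $(U_i)$ and $(G_i)$ have the same inner products. So $\theta_j$ is also the fraction of the variance of $G_t$ explained by $G_0,\dots,G_{j-1}$.

The variables $U_0,\dots,U_j$ are measurable with respect to $\mathcal F_j=\sigma(\tau,G_0,\dots,G_{j-1})$. Hence
$$\sqrt{\bar s\,\theta_{j+1}}\le\|\mathbb E[U_t\mid\mathcal F_j]\|_{L^2}\le\|\mathbb E[V_t\mid\mathcal F_j]\|_{L^2}+\varepsilon=\sqrt{s(r)\Psi_r(\theta_j)}+\varepsilon,$$
and therefore
$$\sqrt{\theta_{j+1}}\le\sqrt{\Psi_r(\theta_j)}+2\varepsilon/m_0.\tag{6}$$

Suppose that $\varepsilon\to0$ along a sequence of schemes and times. Along a subsequence, $r$ tends to a fixed point $r_*$ of $\Phi$. Since $\Psi_{r_*}'(1^-)>1$, there is $\bar\theta\in(0,1)$ with $\Psi_{r_*}(\bar\theta)<\bar\theta$. The function $\Psi_r$ is nondecreasing, and $\Psi_r(\bar\theta)$ is continuous in $r$. Far enough along the subsequence, (6) thus gives $\theta_j\le\bar\theta$ for all $j$ by induction. This contradicts $\theta_{t+1}=1$. ∎

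### 5.4 All Iterations

We now prove Theorem 1(i) for every $\beta\ge1$. Consider the computation itself, so that $U_{t+1}=V_t$ and $r_t=\mathbb EU_t^2/\mathbb EU_t$. Write $m,s,\chi$ for the values at $r_*$.

Let $\theta_t\in[0,1]$ now denote the correlation of $G_t$ and $G_{t+1}$. Since $r_t\to r_*$, we have $\theta_{t+1}=\Psi_{r_*}(\theta_t)+o(1)$. Convexity gives $1-\Psi_{r_*}(\theta)\le\chi(1-\theta)$. Hence $\theta_t\to1$ and $\|U_{t+1}-U_t\|_{L^2}\to0$.

Let $X(\tau,z)$, $D(\tau,z)$ and $B(\tau,z)$ be $f$, $\partial_zf$ and $\partial_\mu f$ at $\mu=m$, with $D=B=0$ on the corner set. The function $f$ depends on $(z,\mu)$ only through $z|z|/\mu$. Hence $r\partial_rX_r=zD/2$ at $r=r_*$ and $z=\sqrt sZ$, and
$$B=-\frac{zD}{2m},\qquad\mathbb ED^2=\chi,\qquad\mathbb E\Big[\Big(\frac{2X}s-\frac1m\Big)\frac{zD}2\Big]=\Phi'(r_*).\tag{7}$$

Fix a large time $T$. Put $\hat x=\hat x^T$ and $\hat y=\hat y^T$, and let $D_b,B_b$ be the values of $D,B$ at $(\tau_b,\hat y_b)$. We write $o_T(1)$ for a deterministic bound that vanishes when first $n\to\infty$ and then $T\to\infty$. By Lemma 3, w.h.p. all of
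$$\max_b|(P\hat x)_b-m|,\quad\max_b|\langle\hat x,\hat x\rangle_b-s|,\quad\|\hat x-X(\tau,\hat y)\|,\quad\|\rho^T-\hat x\|,\quad\|\rho^{T+1}-\rho^T\|\tag{8}$$
are $o_T(1)$.

Call a matrix $J=\operatorname{diag}(D')W+\operatorname{diag}(B')P$ *$(\varepsilon_1,\varepsilon_2)$-admissible* if

- $|D'_b|,|B'_b|\le L$ for all $b$, and
- $|D_b'-D_b|,|B_b'-B_b|\le\varepsilon_1$ for all but at most $\varepsilon_2n$ indices $b$.

W.h.p. all such matrices have operator norm at most a constant $\Lambda\ge1$.

**Lemma 4.** *There are $k\ge1$ and $\varepsilon_1,\varepsilon_2>0$ such that, for every sufficiently large fixed $T$, w.h.p. every product of $k$ admissible matrices has operator norm at most $1/2$.*

*Proof.* We work on the high-probability event where (8) and the bounds on $W$ and the noise hold.

*Step 1: an adapted norm.* Let $\Theta^2=\mathbb E(zD/2)^2$. Choose $H$ so large that
$$\lambda_0:=\max\{\sqrt\chi,\ |\Phi'(r_*)|+\Theta/H\}<1,$$
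and fix $\lambda\in(\lambda_0,1)$. Define
$$\ell_a(u)=\Big\langle\frac{2\hat x}s-\frac1m,\,u\Big\rangle_a,\qquad \|u\|_*=\max_a\langle u,u\rangle_a^{1/2}+H\max_a|\ell_a(u)|,$$
with maxima over $0\le a\le n$. Then $\|u\|\le\|u\|_*\le C_0\|u\|$, with $C_0$ independent of $T$ and $n$.

*Step 2: one fresh row.* Freeze $\hat x$ and a unit vector $u$. Let $z$ and $y$ be fresh answers to these two queries in row $b$, and put $\zeta=y-z\langle\hat x,u\rangle_b/s$. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le\langle u,u\rangle_b+o_T(1)$.

We claim that, as $n\to\infty$ and $\langle\hat x,\hat x\rangle_b\to s$, every limit law of $(z,\zeta)$ has independent coordinates with $z\sim\mathcal N(0,s)$. At most $n^{1/3}$ indices have $|u_i|>n^{1/3}$. They contribute $o(1)$ to $z$ and to $\langle\hat x,u\rangle_b$, and their contribution to $\zeta$ is independent of the remaining terms. Lindeberg's theorem applies to the remaining terms, whose contributions to $z$ and $\zeta$ have covariance tending to zero. This proves the claim.

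By (7), $Dy+B\pi(u)_b=D\cdot(\zeta+z\ell_b(u)/2)+o(1)$. The functions $D$ and $X$ are bounded and almost everywhere continuous, and $z,\zeta$ are uniformly subgaussian. So the claim and (7) give, uniformly in $b$ and $u$,
$$\mathbb E\big(Dy+B\pi(u)_b\big)^2\le\chi\langle u,u\rangle_b+\Theta^2\ell_b(u)^2+o_T(1),\tag{9}$$
$$\mathbb E\Big[\Big(\frac{2X}s-\frac1m\Big)\big(Dy+B\pi(u)_b\big)\Big]=\Phi'(r_*)\,\ell_b(u)+o_T(1).\tag{10}$$

*Step 3: one adaptive query.* Extend the procedure of Section 5.3, run up to time $T$, by a bounded number of queries. Suppose that one of them is a unit vector $u$, with answer $y$. Put $u_b^+=D_by_b+B_b\pi(u)_b$.

Given $\eta>0$, choose a constant $Y$ such that the fresh mean of $y^2\mathbf 1_{|y|>Y}$ is always at most $\eta$. Apply Lemma 2 to this function and, for all $a$ and all $\pi\in\Pi$, to
$$\mathbf 1_{b\in N(a)}(Dy+B\pi_b)^2\qquad\text{and}\qquad\mathbf 1_{b\in N(a)}\Big(\frac{2X}s-\frac1m\Big)(Dy+B\pi_b).$$
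There are $e^{o(n)}$ such families, each bounded by a fixed multiple of $1+y^2$. Hence, except with probability $e^{-c_1n}$, all their empirical averages are within $\eta$ of the averaged fresh means. Here $c_1=c_1(\eta)>0$ depends neither on $T$ nor on the number of queries.

Outside this exceptional event, (8), (9) and (10) give
$$\|u^+\|_*\le\lambda_0\|u\|_*+O(\sqrt\eta)+o_T(1).$$
Now replace $D_b,B_b$ by arbitrary numbers in $[-L,L]$ at up to $\varepsilon_2n$ indices. In the norm $\|\cdot\|$, this changes $u^+$ by at most
$$2L\big(\sqrt{\varepsilon_2Y^2+2\eta}+\sqrt{\varepsilon_2}/\kappa\big).$$
Since $\|u\|_*\ge1$, we can fix $\eta$, and hence $Y$ and $c_1$, with the following property. For all small $\varepsilon_2$, all large $T$ and then all large $n$, every such modified vector satisfies
$$\|u^+\|_*\le\lambda\|u\|_*.\tag{11}$$

*Step 4: a union bound over blocks.* A net of the whole sphere is too large for the rate $c_1$, so we split the coordinates. Choose $M$ with $(\log5)/M<c_1/4$, and then $k$ with
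$$2\sqrt M\,(C_0+1)\lambda^k\le1/2.$$
Split $A$ into $M$ nearly equal blocks. For each block, take a $1/2$-net of the unit vectors supported on it, of size at most $5^{\lceil n/M\rceil}$.

A *description* consists of a net vector $v^0$ and, for each $j\le k$, a set of at most $\varepsilon_2n$ indices with replacement coefficients in $\varepsilon_1\mathbb Z\cap[-L,L]$. It defines a procedure, which queries $u=v^{j-1}/\|v^{j-1}\|$ and sets $v^j=\|v^{j-1}\|\,u^+$, using the $j$-th replacements. If $v^{j-1}=0$, it sets $v^j=0$. All these procedures use the same noise vectors.

For any fixed $\varepsilon_1$, a small enough $\varepsilon_2$ leaves at most $e^{c_1n/2}$ descriptions. By a union bound and (11), w.h.p. every description satisfies $\|v^j\|\le C_0\lambda^j$ for all $j\le k$.

Let $J_1,\dots,J_k$ be admissible, and let $v^0$ be a net vector. Take the description that rounds the exceptional coefficients of these matrices towards zero. Then $\|v^j-J_jv^{j-1}\|=O(\varepsilon_1)+o(1)$, so
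$$\|v^k-J_k\cdots J_1v^0\|\le k\Lambda^k\big(O(\varepsilon_1)+o(1)\big).$$
Choose $\varepsilon_1$ to make this at most $\lambda^k$, and then choose $\varepsilon_2$ as above. Neither choice depends on $T$. We obtain $\|J_k\cdots J_1v^0\|\le(C_0+1)\lambda^k$.

Passing from the net to all unit vectors of a block costs a factor 2. Summing over the blocks costs a factor $\sqrt M$. The choice of $k$ completes the proof. ∎

*Proof of Theorem 1(i).* Take $k,\varepsilon_1,\varepsilon_2$ from Lemma 4. We first find $\varepsilon_3>0$, independent of $T$, such that for large $T$, w.h.p. all assignments $x,x'$ within distance $\varepsilon_3$ of $\hat x$ satisfy
$$F(x)-F(x')=J(x-x')\quad\text{for some admissible }J.\tag{12}$$

Choose a compact set $Q$ of pairs $(\tau,z)$ that avoids the corners at $\mu=m$, and whose interior has $\nu\otimes\mathcal N(0,s)$-measure above $1-\varepsilon_2/4$. For large $T$, w.h.p. all but $\varepsilon_2n/2$ of the pairs $(\tau_b,\hat y_b)$ lie in $Q$.

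By (P3), there is $h_0\in(0,m_0/2)$ such that the following holds for large $n$. If $(\tau,z)\in Q$ and $|z'-z|,|\mu-m|\le h_0$, then the derivatives of $f_b$ at $(\tau,z',\mu)$ are within $\varepsilon_1$ of $D(\tau,z)$ and $B(\tau,z)$.

Let $\|x-\hat x\|\le\varepsilon_3$, with $\varepsilon_3$ small and $T$ large. By (8), $|(Px)_b-m|\le h_0$ for all $b$. Also $\|Wx-\hat y\|=O(\varepsilon_3)+o(1)$. By Markov's inequality, $|(Wx)_b-\hat y_b|\le h_0$ for all but $\varepsilon_2n/4$ indices. The same holds for $x'$.

Let $D_b'$ and $B_b'$ be the difference quotients of $f_b$ obtained by changing first $z$ and then $\mu$. If a denominator vanishes, use $D_b$ or $B_b$ instead. The quotients are bounded by $L$ by (P2), so they define an admissible $J$. This proves (12).

Suppose now that $\rho^T,\dots,\rho^t$ are within $\varepsilon_3$ of $\hat x$. By (12) and Lemma 4,
$$\|\rho^{j+1}-\rho^j\|\le\Lambda^k\,2^{-\lfloor(j-T)/k\rfloor}\,\|\rho^{T+1}-\rho^T\|\qquad(T\le j\le t).\tag{13}$$
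Summing and using (8), we get $\|\rho^{t+1}-\hat x\|\le(1+2k\Lambda^k)\,o_T(1)$. For a large fixed $T$, this is at most $\varepsilon_3$. By induction, (13) holds for all $j\ge T$, which gives fast convergence.

The same estimate gives $\|\rho-\hat x^T\|=o_T(1)$ w.h.p. Applying Lemma 3 and letting $T\to\infty$ identifies the limit law. ∎

*Proof of Theorem 4.* If $\beta<1$, then
$$1-\Psi_r(\theta)=\frac{\mathbb E\big(\iota(\tau,+\infty)-\iota(\tau,-\infty)\big)^2}{2\pi\,s(r)}\,\arccos\theta,$$
and the coefficient is positive in all the stated cases. Hence $\chi=\infty$, and Section 5.3 shows that the semantics stalls.

If $\beta>1$, then $X_r=\tau$. So $\Phi$ is constant and $\chi=0$. The proof above gives fast convergence with limit law $(\tau,\tau)$, and hence $\|\rho-\tau\|\to0$. ∎

## 6 Discussion and Conclusion

The aggregation $\delta_q$ was introduced for modeling reasons. On dense frameworks with fair random polarities, it also has exactly the scaling that removes the in-degree from the convergence condition. A smaller exponent stalls, and a larger one ignores the debate. The price, visible in Example 2, is that chance majorities have a lasting effect on the final strengths.

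The closest mathematical work concerns random neural networks. The condition $\chi=1$ is the analogue of the transition to chaos found by mean-field methods by Sompolinsky et al. [1988] and, in discrete time, by Cessac et al. [1994]. Limits over a fixed time horizon, of the kind in Lemma 3, are well established [Moynot and Samuelides 2002; Han 2024], and Touboul [2026] surveys them. Averaging a noisy trajectory density over the couplings, as in (5), follows Ben Arous and Guionnet [1995].

The convexity argument at the start of Section 5.4 follows Bolthausen [2014]. The stalling proof is in the spirit of the lower bounds for first-order methods of Celentano et al. [2020]. The plan of following a bounded number of steps and then proving a local stability property is used by Celentano [2022] for a symmetric Gaussian matrix. His Gaussian conditioning and comparison do not apply to signs on a prescribed graph. Lemmas 2 and 4 take their place here, and they also accommodate the corners of `drl` and the state-dependent denominator of $\delta_q$.

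Several questions remain open. We have not treated sparse graphs, initial strengths that depend on the topology, or the boundary case $\chi=1$. Above the threshold, we have not excluded convergence after a number of iterations that grows with $n$.
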